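\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\medskip}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title{Telescoping and Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forecasts are calibrated when they agree, on average, with the outcomes that
follow them. We give a short proof of the theorem of Foster and Hart (2021)
on deterministic, stochastic, and almost deterministic calibration. The
forecaster keeps a moving average of outcomes at each point of a grid. If the
forecast is a fixed point of the interpolated averages, then its error equals
the total change in these averages. The errors therefore telescope, and
continuous calibration follows from the triangle inequality, with no
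potential function. Rounding gives almost deterministic calibration. For
stochastic calibration, a cycle of a map on a finite set takes the place of
the fixed point, and the minimax theorem is not needed.
\end{abstract}

\tableofcontents

\section{Introduction}

Every evening a forecaster announces the chance of rain for the next day. The
forecaster is \emph{calibrated} if it rains on about $30\%$ of the days for
which $30\%$ was announced, and likewise for every other frequent
announcement. Foster and Vohra (1998) discovered that a forecaster who
randomizes can pass this test whatever the weather does.

The main theorem of Foster and Hart (2021, Theorem 11) collects three results
of this kind, for forecasts in any compact convex subset of a Euclidean
space. First, (D), a \emph{deterministic} forecaster can pass all the tests
that pool nearby forecasts continuously. Second, (S), a \emph{stochastic}
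forecaster can pass the classic test within $\varepsilon$, on any given
$\varepsilon$-grid, by solving nothing harder than a finite zero-sum game
each period. Third, (AD), with fixed points the same can be done by an
\emph{almost deterministic} forecaster, who randomizes only among nearby
forecasts. We prove all three parts as stated there. The only non-elementary
tool is Brouwer's theorem, and (S) does not use it.

The standard route to deterministic calibration accumulates the past errors
in a vector and controls the square of its length.\footnote{See Kakade and
Foster (2004), the ``defensive forecasting'' of Vovk, Takemura, and Shafer
(2005), the ``forecast-hedging'' of Foster and Hart (2021), and the
exposition of Perdomo and Recht (2025). Farina and Perdomo (2026) allow a
general no-regret learner in place of the squared length.} This takes three
steps. The test functions are encoded in one Hilbert space, by a dense
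sequence of functions or by a kernel. A variational inequality is solved, by
combining Brouwer's theorem with a projection, so that the next error makes
an obtuse angle with the accumulated one. Finally, the resulting bound is
transferred back to all the tests.

Our proof of (D) dispenses with this scheme. We store averages of
\emph{outcomes} instead of sums of errors. These averages are themselves
possible forecasts, and so they are bounded for free, and Brouwer's theorem
applies to them as they stand. We update them in such a way that the error of
each period is \emph{exactly} their total increment. What remains is to add
up a telescoping sum. This identity is the main point of the paper.

The closest precedent is the predictor of Arunachaleswaran, Collina, Roth,
and Shi (2024) for binary outcomes. It charges each outcome to a grid point
next to the forecast, and keeps the accounts of these points bounded by a
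sign argument that relies on the order of the real line. Forecasting a fixed
point of an interpolated table goes back to Kakade and Foster (2004), whose
table holds errors; the rounding that takes us from (D) to (AD) is theirs as
well. Foster and Hart (2023) view calibration as a search for a fixed point
of the bin averages, which they analyze through the Brier score. A single
moving average is the ``tracking forecast'' of Mannor, Shamma, and Arslan
(2007), which is weakly calibrated for binary outcomes and, under
restrictions on the sequence, more generally.

Results like (S) have many proofs. They rest on the minimax theorem (Hart
2022; Foster and Hart 2021, 2023), on approachability (Mannor and Stoltz
2010), on regret bounds combined with stationary distributions (Foster and
Vohra 1998; Fishelson et al.\ 2025, following Blum and Mansour 2007), or on
estimates for the discrete Hilbert transform (Fishelson and Mohri 2026). Ours
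is nearest to that of Foster and Hart (2023, Section 5), from which we take
the comparison of squared distances in (\ref{eq:hedge}) below. We obtain it
from the simplest stationary distribution there is, the uniform distribution
on a cycle, whose existence is just the pigeonhole
principle.\footnote{Averaging along an orbit as a substitute for a fixed
point appears in Zhang, Anagnostides, Farina, and Sandholm (2024).}

\subsection{Telescoping: A Simple Illustration}

Write $a_t=1$ if it rains on day $t$ and $a_t=0$ otherwise, and let $c_t$ be
the forecast. If one always forecasts yesterday's weather, $c_t=a_{t-1}$,
then the errors $a_t-c_t$ telescope and their sum stays bounded (see Perdomo
and Recht 2025, Section 2). This is not calibration, because errors made at
the forecast $0$ cancel errors made at the forecast $1$. We want the
cancellation to be local.

Place a one-liter jar of diluted ink at each of the points
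$y=0,1/N,\ldots,1$, and let $b(y)\in[0,1]$ be its concentration. Given
$x\in[0,1]$, imagine drawing a total of one liter from the two jars adjacent
to $x$, in the proportions of linear interpolation. The concentration $F(x)$
of this liter is continuous in $x$, and so $F(c)=c$ for some $c$. Announce
$c$, and draw that liter. The next day top the two jars up, with pure ink if
it rains and with water if it does not.

An amount $c$ of ink has left the jars and an amount $a$ has entered them.
Thus the error $a-c$ is the net gain of the jars \emph{next to the forecast}.
But over any number of days a jar gains or loses at most one liter of ink.
Now weight each day's error by $w(c)$, where $w:[0,1]\to[0,1]$ is
$L$-Lipschitz. Giving the gain of jar $y$ the weight $w(y)$ instead of $w(c)$
costs at most $L/N$ a day, and then each jar's sum telescopes. Hence
\[
\left|\frac1t\sum_{s=1}^t w(c_s)(a_s-c_s)\right|\le\frac{N+1}{t}+\frac LN .
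\]
The argument works in every dimension, and new jars may be added along the
way. That is the whole proof of (D).

\subsection{The Organization of the Paper}

Section \ref{s:setup} contains the definitions and two standard facts.
Section \ref{s:tools} introduces the moving averages, and Section
\ref{s:main} states and proves the theorem. Section \ref{s:compare} compares
the proof with the original one. The Appendix contains remarks that the proof
does not use.

\section{The Calibration Setup\label{s:setup}}

The model is that of Foster and Hart (2021). \emph{Forecasts} lie in a
nonempty compact convex set $C\subset\mathbb{R}^m$, and outcomes, called
\emph{actions}, in a set $A\subseteq C$. The norm is Euclidean. By a change
of scale we assume that $\mathrm{diam}(C)\le1$. A set $D\subseteq C$ is a
$\delta$\emph{-grid} if the open balls of radius $\delta$ around its points
cover $C$.

A \emph{procedure} $\sigma$ specifies, for each history
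$h_{t-1}=(c_1,a_1;\ldots;c_{t-1},a_{t-1})$, the distribution
$\sigma(h_{t-1})$ of the next forecast $c_t$. It is \emph{deterministic} if
these distributions are point masses, and $\varepsilon$\emph{-almost
deterministic} if each is supported in a closed ball of radius $\varepsilon$.
The action $a_t$ may be any function of $h_{t-1}$, and so it may depend on
the distribution of $c_t$. We write $\sup_{\mathbf a}$ for the supremum over
all such ways of choosing the actions.

\subsection{Classic Calibration}

Let $\mathbf 1_x$ be the indicator of the point $x$. The \emph{calibration
score} is
\[
K_t:=\frac1t\sum_{x\in C}\norm{\sum_{s=1}^t\mathbf 1_x(c_s)(a_s-c_s)},
\]
and a procedure is $\varepsilon$\emph{-calibrated} if
$\limsup_{t\to\infty}\sup_{\mathbf a}\mathbb{E}[K_t]\le\varepsilon$.

\subsection{Binning and Continuous Calibration}

A \emph{continuous binning} is a finite or countable family $\Pi=(w_i)_i$ of
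continuous functions $w_i:C\to[0,1]$ whose sum is identically $1$. Its score
is
\[
K_t^\Pi:=\frac1t\sum_i\norm{\sum_{s=1}^t w_i(c_s)(a_s-c_s)}.
\]
A deterministic procedure is \emph{continuously calibrated} if
$\sup_{\mathbf a}K_t^\Pi\to0$ for each continuous binning $\Pi$.

A finite $\delta$-grid $Y$ provides an example, the \emph{tent binning}
$(\Lambda_y)_{y\in Y}$:
\[
\Lambda_y(x):=\frac{[\delta-\norm{x-y}]_+}{\sum_{z\in Y}[\delta-\norm{x-z}]_+}.
\]
Note that $\Lambda_y(x)>0$ only when $\norm{x-y}<\delta$.

\subsection{FP-Procedures and MM-Procedures}

Foster and Hart also classify procedures by the problem that is solved in
each period. For \emph{type FP} it is a fixed point problem for a continuous
map. For \emph{type MM} it is a minimax problem, that of finding an optimal
strategy in a finite two-person zero-sum game.\footnote{They pose these
problems in a particular ``outgoing'' form. Appendix \ref{a:outgoing} shows
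that our proof also delivers the types in that form.}

\subsection{Preliminary Results}

The first fact is Scheff\'e's (1947) lemma.

\begin{lemma}\label{l:uc}
For a continuous binning $\Pi=(w_i)_i$ put
\[
\omega_\Pi(\delta):=\sup_{\norm{x-y}\le\delta}\ \sum_i|w_i(x)-w_i(y)|.
\]
Then $\omega_\Pi(\delta)\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
The differences $w_i(y)-w_i(x)$ add up to $0$, and so the sum above equals
$2\sum_i[w_i(y)-w_i(x)]_+$. As $x\to y$ this tends to $0$ by dominated
convergence, the $i$-th term being at most $w_i(y)$. Thus
$x\mapsto(w_i(x))_i$ is continuous from the compact set $C$ to $\ell^1$, and
hence uniformly continuous.
\end{proof}

The second fact lets us replace random forecasts by their probabilities.

\begin{lemma}\label{l:sample}
Let $\sigma$ have its forecasts in a finite set $D$. Put
$q_s:=\sigma(h_{s-1})$ and
\[
\bar K_t:=\frac1t\sum_{d\in D}\norm{\sum_{s=1}^t q_s(d)(a_s-d)}.
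\]
Then $\mathbb{E}[K_t]\le\mathbb{E}[\bar K_t]+|D|/\sqrt t$.
\end{lemma}

\begin{proof}
Fix $d$. The vector $Z_s:=(\mathbf 1_d(c_s)-q_s(d))(a_s-d)$ has norm at most
$1$, and mean zero given $h_{s-1}$. The $Z_s$ are therefore orthogonal, and
$\mathbb{E}\norm{Z_1+\cdots+Z_t}\le\sqrt t$. Sum over $d$ and use the
triangle inequality.
\end{proof}

\section{The Telescoping Tool\label{s:tools}}

Fix a \emph{rate} $0<\eta\le1$. Each point $y\in C$ carries a \emph{moving
average} $b_t(y)$, starting from $b_0(y):=y$. In period $t$ we choose a
finitely supported probability distribution $p_t$ on $C$, and after seeing
$a_t$ we put
\begin{equation}\label{eq:update}
b_t(y):=b_{t-1}(y)+\eta\,\Delta_t(y),\qquad\text{where}\quad
\Delta_t(y):=p_t(y)\bigl(a_t-b_{t-1}(y)\bigr).
\end{equation}
Only finitely many averages change. Since $b_t(y)$ is a convex combination of
$b_{t-1}(y)$ and $a_t$, it stays in $C$. Therefore, however the $p_t$ and
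$a_t$ are chosen,
\begin{equation}\label{eq:tele}
\norm{\Delta_t(y)}\le p_t(y)\qquad\text{and}\qquad
\norm{\sum_{s=1}^t\Delta_s(y)}=\frac{\norm{b_t(y)-b_0(y)}}{\eta}\le\frac1\eta .
\end{equation}

\section{Calibrated Procedures\label{s:main}}

It remains to choose the $p_t$. For (D) we use Brouwer's (1912) theorem,
which says that every continuous map from $C$ to $C$ has a fixed point. For
(S) we use the fact that every map from a nonempty finite set to itself has a
cycle. All arbitrary choices below are made by some fixed rule.

\begin{theorem}[Foster and Hart 2021]\label{th:main}~

\emph{\textbf{(D)}} Continuous calibration is achieved by a deterministic
procedure of type FP.

\smallskip\noindent
Moreover, let $\varepsilon>0$ and let $D$ be any finite $\varepsilon$-grid of
$C$. Then $\varepsilon$-calibration, with all forecasts in $D$, is achieved

\emph{\textbf{(S)}} by a stochastic procedure of type MM, and

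\emph{\textbf{(AD)}} by an $\varepsilon$-almost deterministic procedure of
type FP.
\end{theorem}

\begin{proof}
\textbf{(D)} Take a dense sequence $y_1,y_2,\ldots$ in $C$, and put
$Y_t:=\{y_j:j\le\sqrt t\}$. By compactness $Y_t$ is a $\delta_t$-grid for
some $\delta_t\to0$; let $(\Lambda^t_y)_{y\in Y_t}$ be its tent binning. In
period $t$ forecast a fixed point $c_t$ of the continuous map
\[
F_t:C\to C,\qquad F_t(x):=\sum_{y\in Y_t}\Lambda^t_y(x)\,b_{t-1}(y),
\]
and apply (\ref{eq:update}) with $\eta=1$ and $p_t(y):=\Lambda^t_y(c_t)$ for
$y\in Y_t$. Then
\begin{equation}\label{eq:key}
a_t-c_t=a_t-F_t(c_t)=\sum_{y\in Y_t}\Delta_t(y).
\end{equation}

Let $\Pi=(w_i)_i$ be a continuous binning. For $s\le t$ the function
$\Delta_s$ vanishes outside $Y_s\subseteq Y_t$, and so (\ref{eq:key}) gives
\[
\sum_{s=1}^t w_i(c_s)(a_s-c_s)
=\sum_{y\in Y_t}w_i(y)\sum_{s=1}^t\Delta_s(y)
+\sum_{s=1}^t\sum_{y\in Y_s}\bigl(w_i(c_s)-w_i(y)\bigr)\Delta_s(y).
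\]
Take norms, sum over $i$, and use (\ref{eq:tele}). The first term contributes
at most $|Y_t|\le\sqrt t$, because $\sum_iw_i(y)=1$. The second contributes
at most $\sum_s\omega_\Pi(\delta_s)$, because $p_s$ is a probability
distribution on points within $\delta_s$ of $c_s$. Thus, for all actions,
\begin{equation}\label{eq:D}
K_t^\Pi\le\frac1{\sqrt t}+\frac1t\sum_{s=1}^t\omega_\Pi(\delta_s),
\end{equation}
which tends to $0$ by Lemma \ref{l:uc}.

\medskip
\textbf{(S)} Let $r(x)$ be a point of $D$ nearest to $x$. By compactness
$\varepsilon_0:=\max_{x\in C}\mathrm{dist}(x,D)<\varepsilon$. Choose the rate
$\eta$ so that $\varepsilon_0+\sqrt{3\eta}\le\varepsilon$, and let $Y$ be a
finite $\eta$-grid.

In period $t$ let $\pi_t:Y\to Y$ send $y$ to a point of $Y$ nearest to
$b_{t-1}(y)$, and let $p_t$ be the uniform distribution on a cycle of
$\pi_t$. Draw $y$ according to $p_t$ and forecast $r(y)$. The update
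(\ref{eq:update}) does not involve the draw, and so $p_t$ is a function of
the past actions. The procedure is of type MM, with an especially easy game
to solve.\footnote{The minimizer picks $y\in Y$, the maximizer picks
$z\in Y$, and the payoff is $\mathbf 1_z(y)-\mathbf 1_z(\pi_t(y))$. The
strategy $p_t$ yields $0$ against every $z$, and the uniform distribution on
$Y$ yields $0$ against every $y$. Hence $p_t$ is optimal.}

Since $\pi_t$ permutes the cycle, whatever $a_t$ is we have
\begin{equation}\label{eq:hedge}
\begin{split}
\sum_yp_t(y)\norm{a_t-y}^2&=\sum_yp_t(y)\norm{a_t-\pi_t(y)}^2\\
&\le\sum_yp_t(y)\norm{a_t-b_{t-1}(y)}^2+2\eta
\end{split}
\end{equation}
(because $\norm{\pi_t(y)-b_{t-1}(y)}\le\eta$ and all distances are at most
$1$). Put $V_t:=\sum_{y\in Y}\norm{b_t(y)-y}^2$. Apply the identity
\begin{multline*}
\norm{b+\theta(a-b)-y}^2-\norm{b-y}^2\\
=-\theta\norm{b-y}^2+\theta\bigl(\norm{a-y}^2-\norm{a-b}^2\bigr)
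+\theta^2\norm{a-b}^2
\end{multline*}
with $a=a_t$, $b=b_{t-1}(y)$, and $\theta=\eta p_t(y)$, and sum over $y$. By
(\ref{eq:hedge}),
\[
V_t-V_{t-1}\le-\eta\sum_yp_t(y)\norm{b_{t-1}(y)-y}^2+2\eta^2+\eta^2 .
\]
As $V_0=0\le V_t$, summing over time and using Jensen's inequality gives
\begin{equation}\label{eq:close}
\frac1t\sum_{s=1}^t\sum_yp_s(y)\norm{b_{s-1}(y)-y}\le\sqrt{3\eta}.
\end{equation}
Now $q_s(d)=\sum_{y:\,r(y)=d}p_s(y)$, and
\[
p_s(y)\bigl(a_s-r(y)\bigr)
=\Delta_s(y)+p_s(y)\bigl(b_{s-1}(y)-y\bigr)+p_s(y)\bigl(y-r(y)\bigr).
\]
Bounding the three terms by (\ref{eq:tele}), (\ref{eq:close}), and the
definition of $\varepsilon_0$, we get
\[
\bar K_t\le\frac1t\sum_{y\in Y}\norm{\sum_{s=1}^tp_s(y)\bigl(a_s-r(y)\bigr)}
\le\frac{|Y|}{\eta t}+\sqrt{3\eta}+\varepsilon_0
\le\frac{|Y|}{\eta t}+\varepsilon .
\]
Lemma \ref{l:sample} now yields $\varepsilon$-calibration.

\medskip
\textbf{(AD)} Run the procedure of (D), and call its forecasts $x_t$; they
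are functions of the past actions. Let $\Pi=(\Lambda_d)_{d\in D}$ be the tent
binning of the $\varepsilon$-grid $D$, and announce $d$ with probability
$q_t(d):=\Lambda_d(x_t)$. Only points within $\varepsilon$ of the fixed point
$x_t$ can be announced, and so the procedure is $\varepsilon$-almost
deterministic and of type FP. Writing $a_s-d=(a_s-x_s)+(x_s-d)$ gives
\[
\bar K_t\le\frac1t\sum_{d\in D}\norm{\sum_{s=1}^t\Lambda_d(x_s)(a_s-x_s)}
+\varepsilon .
\]
The first term is the $\Pi$-score of the forecasts $x_s$, which obeys
(\ref{eq:D}) along every history. Apply Lemma \ref{l:sample}.
\end{proof}

\section{Telescoping vs.\ Forecast-Hedging\label{s:compare}}

Table \ref{t:compare} shows what has become of each step of the original
proof. The numbers in the middle column refer to Foster and Hart (2021).

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{p{3.6cm}||p{5.6cm}|p{3.9cm}|}
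 & \textsc{forecast-hedging} & \textsc{telescoping}\\ \hline\hline
deterministic forecast & variational inequality, from Brouwer and a
projection (Theorem 4) & Brouwer\\ \hline
continuous score & quadratic potential (Theorem 9(D)) & identity
(\ref{eq:key})\\ \hline
all binnings at once & tail estimate, dense sequence of functions, universal
binning (Lemma 1, Propositions 2 and 3) & uniform continuity\\ \hline
stochastic forecast & minimax theorem (Theorem 5) & a cycle\\ \hline
classic score & normalized potential and a logarithmic sum (Theorem 9(S)) &
the sum $V_t$, and orthogonality\\ \hline
local randomization & a third outgoing theorem (Theorem~7) & rounding of
(D)\\ \hline
\end{tabular}
\caption{The two proofs}\label{t:compare}
\end{table}

The simplification has a cost in estimates that are not part of the theorem.
Our stochastic procedure works internally on a grid finer than $D$, and so
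its error bound converges more slowly. Also, the original argument bounds the
mean \emph{squared} calibration error by $\varepsilon^2$ in the limit, which
we do not claim.

\appendix
\section{Appendix}

\subsection{Outgoing Forms\label{a:outgoing}}

Foster and Hart's fixed point problem asks, for a continuous
$f:C\to\mathbb{R}^m$, for a point $c$ such that $f(c)\cdot(x-c)\le0$ for all
$x\in C$. For $f(x):=F_t(x)-x$ its solutions are exactly the fixed points of
$F_t$ (test with $x=F_t(c)$). Thus the procedures in (D) and (AD) solve one
such problem each period.

Their minimax problem on the $\eta$-grid $Y$ asks, for
$f:Y\to\mathbb{R}^m$, for a distribution $p$ such that
$\mathbb{E}_{y\sim p}[f(y)\cdot(x-y)]\le\eta\,\mathbb{E}_{y\sim p}\norm{f(y)}$
for all $x\in C$. For $f(y):=b_{t-1}(y)-y$ any solution satisfies
\begin{align*}
\mathbb{E}_{y\sim p}\bigl[\norm{x-y}^2-\norm{x-b_{t-1}(y)}^2\bigr]
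&=\mathbb{E}_{y\sim p}\bigl[2f(y)\cdot(x-y)-\norm{f(y)}^2\bigr]\\
&\le\mathbb{E}_{y\sim p}\bigl[2\eta\norm{f(y)}-\norm{f(y)}^2\bigr]
\le\eta^2\le2\eta .
\end{align*}
This is the inequality between the two ends of (\ref{eq:hedge}), which is the
only property of the cycle that the estimates use. The proof of (S) therefore
applies unchanged if $p_t$ is obtained from their minimax problem.

\subsection{General Norms}

The proof of (D) uses no inner product. It holds as written for a compact
convex subset $C$ of any normed space, of finite or infinite dimension.
Indeed, $F_t$ takes its values in the convex hull of the finitely many points
$b_{t-1}(y)$, $y\in Y_t$, and Brouwer's theorem applies on that set.

\section*{References}
\addcontentsline{toc}{section}{References}
\begin{list}{}{\setlength{\leftmargin}{1.8em}\setlength{\itemindent}{-1.8em}
\setlength{\itemsep}{0pt}}

\item Arunachaleswaran, E. R., N. Collina, A. Roth, and M. Shi (2024), ``An
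Elementary Predictor Obtaining $2\sqrt T+1$ Distance to Calibration,''
arXiv:2402.11410.

\item Blum, A. and Y. Mansour (2007), ``From External to Internal Regret,''
\emph{Journal of Machine Learning Research} 8, 1307--1324.

\item Brouwer, L. E. J. (1912), ``\"Uber Abbildung von Mannigfaltigkeiten,''
\emph{Mathematische Annalen} 71, 97--115.

\item Farina, G. and J. C. Perdomo (2026), ``An Efficient Black-Box Reduction
from Online Learning to Multicalibration, and a New Route to $\Phi$-Regret
Minimization,'' arXiv:2604.19592.

\item Fishelson, M., R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider,
and Y. Teng (2025), ``Full Swap Regret and Discretized Calibration,''
arXiv:2502.09332.

\item Fishelson, M. and M. Mohri (2026), ``High-Dimensional Online
Calibration from Harmonic Weights,'' arXiv:2610.07740.

\item Foster, D. P. and S. Hart (2021), ``Forecast Hedging and Calibration,''
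\emph{Journal of Political Economy} 129, 3447--3490; arXiv:2210.07169.

\item Foster, D. P. and S. Hart (2023), ``\,`Calibeating': Beating
Forecasters at Their Own Game,'' \emph{Theoretical Economics} 18, 1441--1474;
arXiv:2209.04892.

\item Foster, D. P. and R. V. Vohra (1998), ``Asymptotic Calibration,''
\emph{Biometrika} 85, 379--390.

\item Hart, S. (2022), ``Calibrated Forecasts: The Minimax Proof,''
arXiv:2209.05863.

\item Kakade, S. M. and D. P. Foster (2004), ``Deterministic Calibration and
Nash Equilibrium,'' \emph{Conference on Learning Theory}; also \emph{Journal
of Computer and System Sciences} 74 (2008), 115--130.

\item Mannor, S., J. S. Shamma, and G. Arslan (2007), ``Online Calibrated
Forecasts: Memory Efficiency versus Universality for Learning in Games,''
\emph{Machine Learning} 67, 77--115.

\item Mannor, S. and G. Stoltz (2010), ``A Geometric Proof of Calibration,''
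\emph{Mathematics of Operations Research} 35, 721--727.

\item Perdomo, J. C. and B. Recht (2025), ``In Defense of Defensive
Forecasting,'' arXiv:2506.11848.

\item Scheff\'e, H. (1947), ``A Useful Convergence Theorem for Probability
Distributions,'' \emph{Annals of Mathematical Statistics} 18, 434--438.

\item Vovk, V., A. Takemura, and G. Shafer (2005), ``Defensive Forecasting,''
\emph{Tenth International Workshop on Artificial Intelligence and
Statistics}.

\item Zhang, B. H., I. Anagnostides, G. Farina, and T. Sandholm (2024),
``Efficient $\Phi$-Regret Minimization with Low-Degree Swap Deviations in
Extensive-Form Games,'' \emph{Advances in Neural Information Processing
Systems} 37.

\end{list}

\end{document}
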